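# Minimax Regret Without a Regret Oracle: A Factor-Two Threshold for Level Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised Environment Design (UED) seeks policies with small regret on every level of an environment. The guarantees for replay-based UED assume that regret is known, which means knowing the optimal return of each level. The algorithms use proxies that carry no such guarantee. We determine how much robustness can be obtained by only drawing random levels and replaying them, and find a threshold at a factor of two. Consider a policy class of log-size $d$ and coverage $W$, and fix a small additive tolerance. Keeping true regret within twice the minimax value on all but a $\delta$ fraction of levels takes $\tilde\Theta(Wd/\delta)$ episodes, with a number of replays per level that is independent of $d$. Every fixed factor below two takes $\tilde\Theta(Wd^2/\delta)$ episodes if the class can solve every level, and can take arbitrarily many otherwise. We also give a zero-sum game between two students that uses $k$ episodes per level, for any odd $k$, and whose equilibria minimize the $L^k$ norm of true regret up to a factor of two. Finally, we show that a factor $\alpha>2$ requires exactly $(1+o(1))\ln(1/\delta)/\operatorname{arccosh}(\alpha-1)$ episodes per level as $\delta\to0$.

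## 1 Introduction

A reinforcement learning (RL) agent that maximizes its average return over randomly generated levels can fail badly on a minority of them. UED [1] addresses this by minimizing worst-case *regret*, the gap between the agent's return on a level and the best return possible there.

Jiang et al. [3] showed that this objective can be pursued without designing levels. Their robust variant of Prioritized Level Replay [2], called $\mathrm{PLR}^\perp$, draws random levels and trains on replays of those with high regret. At a Nash equilibrium, its student is a minimax regret policy. The theorem, however, concerns a curator that knows the true regret. As its authors point out, this needs an oracle, so their implementation substitutes heuristic scores. Later work has questioned these scores and proposed others [6, 8]. The convergence theory of Monette et al. [7] also takes the optimal returns as given when its score is regret. The principled alternative is to solve each level separately [5, 9, 10], which costs one RL problem per level.

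This leaves a basic question open. How close to minimax regret can a method get if it can only draw levels and replay them, and must it solve them along the way?

In this paper, we show that a factor of two can be reached without estimating the regret of any level, and that every smaller factor is as expensive as solving the levels one by one. The positive results rest on a simple observation. If the minimax regret is $R^*$, then some single policy is within $R^*$ of optimal on all levels at once. A student that never falls far behind any *fixed* rival therefore has small true regret, and comparing two fixed policies takes few episodes.

Our contributions are as follows.

(i) We determine the episode complexity of approximate minimax regret, up to logarithms, for every approximation factor and each small fixed additive tolerance. It jumps from linear to quadratic in $d$ when the factor drops below two (Section 3).

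(ii) We give a game whose payoff can be estimated without bias from $k$ episodes of a random level, and whose equilibria bound *true* regret. We also identify exactly which $L^p$ norms of regret admit such a guarantee (Section 4).

(iii) We find the trade-off between episodes per level and robustness, including its leading constant (Section 5). For example, five episodes per level suffice for a factor of $2.81$ on 99% of levels.

## 2 Background

### 2.1 Unsupervised Environment Design

An underspecified POMDP (UPOMDP) is a family of POMDPs, called *levels* and indexed by $\theta$. The levels share an observation space, a finite action set $A$ and a horizon $H$. A trajectory $\tau$ has return $G(\tau)\in[0,1]$, and $V^\theta(\pi)$ is the expected return of policy $\pi$. Let $V^\theta_*$ be the supremum of $V^\theta(\pi)$ over *all* policies, and set
$$\mathrm{Reg}^\theta(\pi)=V^\theta_*-V^\theta(\pi).$$

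Levels come from a generator $\mu$. The student has a finite policy class $\Pi$ with $\ln|\Pi|\le d$, where $d\ge1$. For a network with finite-precision weights, $d$ is proportional to the number of parameters. A mixture in $\Delta(\Pi)$ draws a member of $\Pi$ at the start of each episode. The minimax regret is
$$R^*=\min_{\pi\in\Delta(\Pi)}\ \operatorname*{ess\,sup}_{\theta\sim\mu}\ \mathrm{Reg}^\theta(\pi),$$
and $\pi^*$ denotes a minimizer. We write $\|\cdot\|_p$ for the $L^p(\mu)$ norm.

The class is *complete* if it contains an optimal policy for each level. It has *coverage* $W$ if there is a known exploration policy $\pi_e$ such that the likelihood ratio $w_\pi(\tau)$ of $\pi$ to $\pi_e$ is at most $W$ for all $\pi\in\Pi$ and all $\tau$. This ratio depends only on action probabilities. One can always take $W\le\min\{|A|^H,|\Pi|\}$.

### 2.2 Level Replay Without an Oracle

A *method* knows $\Pi$, but neither the dynamics nor $\mu$. It may draw levels from $\mu$ as opaque seeds, and run any policy on any level it has drawn. It sees the resulting trajectories and returns. Each episode uses fresh environment randomness. All choices may be adaptive, and the output may be any policy. Domain randomization (DR), PLR and $\mathrm{PLR}^\perp$ are methods in this sense, for any score computed from trajectories.

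A *$k$-episode method* plays each level at most $k$ times, and may use any finite number of levels.

A policy $\pi$ is **$(\alpha,\varepsilon,\delta)$-robust** if
$$\mu\{\theta:\mathrm{Reg}^\theta(\pi)>\alpha R^*+\varepsilon\}\le\delta .$$
Some exceptional set is unavoidable, since very rare levels are never drawn. Unless stated otherwise, a method *achieves* a guarantee if its output satisfies it with probability at least $2/3$, for every UPOMDP and generator under consideration.

### 2.3 The Limits of Scoring the Student's Trajectories

Let $\delta<1/4$, and consider one-step levels with two actions and no observation. Action $a$ always returns $1/2$. Action $b$ returns $3/4$ on a $2\delta$ fraction of levels and $1/2-\delta$ on the rest.

Playing $b$ shows that $R^*\le\delta$. Action $a$ has the higher average return, so DR selects it and incurs regret $1/4\ge R^*/(4\delta)$ on a $2\delta$ fraction of levels. Moreover, a student that always plays $a$ produces the same trajectory on every level. A curator that scores these trajectories treats all levels alike, and $a$ remains a best response. So no score of this kind excludes equilibria with a factor of order $1/\delta$.

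## 3 The Factor-Two Threshold

Our main theorem locates the point at which a regret oracle starts to matter.

**Theorem 1.** *Let $\varepsilon,\delta,\beta\in(0,1/3]$.*

**(a)** *For every $\Pi$, Algorithm 1 returns a $(2,\varepsilon,\delta)$-robust policy with probability at least $1-\beta$. It plays $N$ levels $m$ times each, where*
$$N=O\!\left(\frac{d\,\varepsilon^{-2}\ln(1/\delta)+\ln(1/\beta)}{\delta}\right),\qquad m=O\!\left(\frac{W\ln(1/\delta)}{\varepsilon^2}\right).$$

**(b)** *If $\Pi$ is complete, a $(1,\varepsilon,\delta)$-robust policy can be found with the same probability and the same $N$, using $m=O(W\varepsilon^{-2}(d+\ln(1/\delta)))$.*

**(c)** *For each $\alpha\in[1,2)$ there is a constant $C$ with the following property. Let $\varepsilon,\delta\le1/C$, and let $d,W$ be integers with $C\le W\le2^{d/4}$. For some class with these parameters, achieving $(\alpha,\varepsilon,\delta)$-robustness takes at least*
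$$\frac{Wd^2}{C\delta}$$
*episodes, even under the promise that the class is complete. A method that plays each level at most $d/2$ times needs at least $2^{d/2}/3$ episodes. Without the promise, no budget depending only on $\alpha,d,W,\varepsilon,\delta$ suffices.*

**(d)** *For every $\alpha$ and every integer $W$ with $32\le W\le e^d$, some class requires $\Omega(Wd/(\delta\ln W))$ episodes, even under the same promise.*

For small fixed $\varepsilon$, and up to logarithms in $W$ and $1/\delta$, the worst-case numbers of episodes are therefore:

| Factor | Complete class | Arbitrary class |
|---|---|---|
| $\alpha\ge2$ | $Wd/\delta$ | $Wd/\delta$ |
| $1\le\alpha<2$ | $Wd^2/\delta$ | unbounded |

The proof also shows that, given an oracle for $V^\theta_*$, the budget of part (a) suffices for $\alpha=1$. The extra factor of $d$ is thus due entirely to the missing oracle. All proofs are in Appendix A.

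### 3.1 Reaching a Factor of Two

Let $\Pi_s$ be the set of uniform mixtures of $s$ members of $\Pi$, with repetition allowed.

> **Algorithm 1: Replay Tournament**
>
> Set $\eta=\varepsilon/6$, $s=\lceil\ln(32/\delta)/(2\eta^2)\rceil$, $m=\lceil3W\eta^{-2}\ln(128/\delta)\rceil$ and $N=\lceil16(sd+\ln(2/\beta))/\delta\rceil$.
>
> 1. Draw $N$ levels. On level $i$, collect trajectories $\tau_{i1},\dots,\tau_{im}$ with $\pi_e$.
> 2. For $\pi\in\Pi_s$, let $\hat V_i(\pi)=\frac1m\sum_jw_\pi(\tau_{ij})G(\tau_{ij})$.
> 3. For $\pi,\pi'\in\Pi_s$, let $q(\pi,\pi')$ be the least $r$ such that $\hat V_i(\pi')-\hat V_i(\pi)>r$ on at most $\delta N/4$ levels.
> 4. Return a minimizer of $\max_{\pi'}q(\pi,\pi')$.

A regret estimator first maximizes over rivals within each level, and then looks at the worst levels. Algorithm 1 reverses this order. With only $m$ episodes, a maximum within one level can be dominated by noise. A fixed rival can profit from noise on only a small share of the levels.

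The reversal costs a factor of two. No rival beats $\pi^*$ by more than $R^*$, so the winner $\pi$ is rarely beaten by much more than $R^*$ either. This applies in particular to the rival $\pi^*$, and
$$\mathrm{Reg}^\theta(\pi)=\mathrm{Reg}^\theta(\pi^*)+\big(V^\theta(\pi^*)-V^\theta(\pi)\big).\tag{1}$$

### 3.2 Why Smaller Factors Cost More

In the lower bound, the student faces about $d$ separate decisions. In each, it must favor one of several level types that it cannot tell apart within an episode. The types are symmetric, except that one of them occasionally hides a higher return behind a key specific to the level. No single policy can collect these returns. They still raise the regret on that type, so they determine which type must be favored.

Finding one key takes about $Wd/\delta$ episodes, and it settles only one decision. The work cannot be shared between decisions, whatever antagonist or critic the method trains.

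## 4 The Replay Duel

Algorithm 1 enumerates policies. We now express the same idea as a training objective. For an odd integer $k$, the *replay duel* is the symmetric zero-sum game in which two students choose $\pi,\pi'\in\Delta(\Pi)$ and the first receives
$$U_k(\pi,\pi')=\mathbb E_{\theta\sim\mu}\Big[\big(V^\theta(\pi)-V^\theta(\pi')\big)^k\Big].$$

This payoff needs no oracle. In each of $k$ episodes on one level, toss a fair coin to choose a student, and record $2G$ for the first student or $-2G$ for the second. The product of the records is an unbiased estimate of $U_k$.

A *population* $\rho$ is a distribution over $\Delta(\Pi)$, and $\bar\rho\in\Delta(\Pi)$ is its mean policy. Write $U_k(\sigma,\rho)=\mathbb E_{\pi\sim\rho}U_k(\sigma,\pi)$. The payoff is continuous and antisymmetric on a compact set, so the game has an equilibrium [11] and its value is zero. A population is an equilibrium strategy exactly when $U_k(\sigma,\rho)\le0$ for all $\sigma$.

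**Theorem 2.** *For every odd $k$, every population $\rho$ and every $\sigma\in\Delta(\Pi)$,*
$$\|\mathrm{Reg}(\bar\rho)\|_k^k\le2^{k-1}\Big(\|\mathrm{Reg}(\sigma)\|_k^k+U_k(\sigma,\rho)\Big).\tag{2}$$
*In particular, every equilibrium population satisfies*
$$\|\mathrm{Reg}(\bar\rho)\|_k\le2^{1-1/k}\min_{\sigma\in\Delta(\Pi)}\|\mathrm{Reg}(\sigma)\|_k .$$
*Its mean policy is also $(1+\delta^{-1/k},0,\delta)$-robust for all $\delta\in(0,1)$ simultaneously.*

The case $k=1$ is DR. For larger $k$, the duel is a form of prioritized replay, because
$$\nabla_\pi U_k(\pi,\pi')=k\,\mathbb E_\theta\Big[\big(V^\theta(\pi)-V^\theta(\pi')\big)^{k-1}\nabla V^\theta(\pi)\Big].$$
As in $\mathrm{PLR}^\perp$, the first episodes only score the level, and a separate replay supplies the policy gradient. The score is the disagreement between the two students.

The guarantee can also be reached in finite time. Fix a finite set $\mathcal P\subseteq\Delta(\Pi)$ and run exponential weights on it. In round $t$, with current population $\rho_t$, play one fresh level $k$ times with $\pi_e$. Give each $\sigma\in\mathcal P$ the gain
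$$g_t(\sigma)=\mathbb E_{\pi\sim\rho_t}\prod_{j=1}^k\big(w_\sigma(\tau_j)-w_\pi(\tau_j)\big)G(\tau_j).$$

**Corollary 1.** *With the standard learning rate, the average $\hat\pi$ of $\bar\rho_1,\dots,\bar\rho_N$ satisfies*
$$\mathbb E\|\mathrm{Reg}(\hat\pi)\|_k^k\le2^{k-1}\left(\min_{\sigma\in\mathcal P}\|\mathrm{Reg}(\sigma)\|_k^k+W^k\sqrt{2\ln|\mathcal P|/N}\right).$$

The restriction to odd exponents cannot be removed by any method.

**Theorem 3.** *Let $k\ge1$ and $p\in[1,\infty)$. The following are equivalent.*

1. *There is a finite $C$ such that, for every finite $\Pi$ and every $\varepsilon>0$, some $k$-episode method achieves $\|\mathrm{Reg}(\hat\pi)\|_p\le C\min_{\sigma\in\Delta(\Pi)}\|\mathrm{Reg}(\sigma)\|_p+\varepsilon$.*
2. *$p$ is an odd integer and $p\le k$.*

So with one or two episodes per level, average regret is the only one of these norms that can be approximated. The third episode is the first to add another.

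## 5 How Many Replays Are Needed

Let $\alpha(k,\delta)$ be the infimum of those $\alpha$ such that, for every finite $\Pi$ and every $\varepsilon>0$, some $k$-episode method achieves $(\alpha,\varepsilon,\delta)$-robustness. This quantity does not involve $d$, $W$ or the horizon.

**Theorem 4.** *For every odd $k$ and every integer $M$ with $2\le M<1/(2\delta)$,*
$$1+\Big(1-\frac2M\Big)\cosh\!\Big(\frac1k\ln\frac1{2M\delta}\Big)\ \le\ \alpha(k,\delta)\ \le\ 1+\cosh\!\Big(\frac1k\ln\frac4\delta\Big).$$

**Corollary 2.** *For fixed $\alpha>2$, the least $k$ with $\alpha(k,\delta)\le\alpha$ is*
$$(1+o(1))\,\frac{\ln(1/\delta)}{\operatorname{arccosh}(\alpha-1)}\qquad\text{as }\delta\to0 .$$
*For fixed $\alpha<2$ and all sufficiently small $\delta$, no $k$ suffices.*

The intuition is that $k$ episodes per level reveal the moments of the values up to degree $k$, and in the worst case nothing more. The upper bound replaces the power $x^k$ of the duel by a Chebyshev polynomial. The lower bound places levels at the extrema of the same polynomial.

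At $\delta=0.01$, the upper bound is below $2.81$ for five episodes and below $2.23$ for nine. At the same $\delta$, the example of Section 2.3 forces a factor of at least $25$ on DR.

## 6 Related Work

The equilibrium guarantees of PAIRED [1], $\mathrm{PLR}^\perp$ [3] and ACCEL [4] presuppose a teacher that succeeds in maximizing regret. Monette et al. [7] prove convergence to a stationary point of a regularized objective on a fixed set of levels, which bears on regret when the optimal returns are supplied. Rutherford et al. [6] and Mead et al. [8] study regret proxies empirically. To our knowledge, no earlier result in UED gives a constant-factor guarantee on true minimax regret without obtaining the optimal returns of individual levels.

In supervised learning, Agarwal and Zhang [9] and Zhang et al. [10] minimize worst-case excess risk by estimating the optimal risk of each distribution. FARR [5] similarly trains a best response for each level. Theorem 1(b) is a standard result of this kind, and Theorem 1(c) shows that its cost is necessary for all factors below two. Aliakbarpour et al. [12] study learning from very few samples per task, with an average-case objective.

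Several of our tools come from other areas. Antisymmetric nonlinear functions of payoff differences are the basis of the regret theory of Loomes and Sugden [13]. Equilibria of such comparison games correspond to Fishburn's maximal lotteries [14], and finding equilibria by exponential weights follows Freund and Schapire [15]. Algorithm 1 resembles minimum-distance density estimation [16], where constant factors also arise from a triangle inequality and can be optimal [17]. Kasperski and Zieliński [18] obtain a computational factor of two for minimax regret with known interval costs. Our use of sparse mixtures follows the margin analysis of voting classifiers [19]. The link between $k$ repeated trials and $k$ moments is well known [20, 21], as is moment matching with Chebyshev polynomials [22].

## 7 Discussion

We have shown that level replay can control true regret without measuring it, down to a factor of two. For general classes, a better score computed from a bounded number of episodes cannot close the remaining gap. Doing so requires many replays of the same level, structural assumptions, or knowledge of how levels are built.

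Our results are statistical, and we report no experiments. The algorithms are not computationally efficient for large classes. We do not show that gradient ascent finds an equilibrium of the duel, whose gradient vanishes for $k\ge3$ when the students coincide. We have not optimized the dependence on $\varepsilon$ in Theorem 1, or the number of levels used in Theorems 3 and 4. The lower bounds at the threshold use stochastic levels, and do not apply to a teacher that can read a level's solution from its parameters. Finally, the guarantees concern the generator's distribution. They transfer to a test distribution with density at most $C$ relative to $\mu$, with $\delta$ replaced by $C\delta$.

## Appendix A: Theoretical Results

### A.1 The upper bounds of Theorem 1

For part (a) we prove a slightly stronger statement. Define $R_\Pi$ like $R^*$, but with $\max_{\pi\in\Pi}V^\theta(\pi)$ in place of $V_*^\theta$, and let $\pi^0$ attain it. Then $R_\Pi\le R^*$. We show that the output has regret at most $R^*+R_\Pi+\varepsilon$ outside a set of measure $\delta$.

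*Proof of Theorem 1(a).* We use three estimates.

*Sparsification.* For each $\pi\in\Delta(\Pi)$ there is $\sigma\in\Pi_s$ with
$$\mu\{V^\theta(\sigma)<V^\theta(\pi)-\eta\}\le\delta/32 .$$
To see this, build $\sigma$ from $s$ independent draws from $\pi$. For each $\theta$, Hoeffding's inequality bounds the probability of the event by $e^{-2s\eta^2}\le\delta/32$. Averaging over $\theta$ gives the claim. Let $\sigma^0$ and $\sigma^*$ be such approximations of $\pi^0$ and $\pi^*$.

*Evaluation.* For fixed $\pi$ and $\theta$, the variable $w_\pi(\tau)G(\tau)$ lies in $[0,W]$ and has mean $V^\theta(\pi)\le1$. Its variance is therefore at most $W$. By Bernstein's inequality,
$$\Pr\big[|\hat V_i(\pi)-V^{\theta_i}(\pi)|>\eta\big]\le2e^{-m\eta^2/(3W)}\le\delta/64.\tag{3}$$

*Counting.* Let $X$ be binomial with $N$ trials and success probability $p$. If $p\le\delta/16$, the Chernoff bound gives $\Pr[X>\delta N/4]\le(e/4)^{\delta N/4}\le e^{-\delta N/16}$. If $p\ge\delta/2$, it gives $\Pr[X\le\delta N/4]\le e^{-\delta N/16}$.

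Now put $r=R_\Pi+3\eta$ and fix $\pi'\in\Pi_s$. Almost surely, $V^\theta(\pi')-V^\theta(\pi^0)\le R_\Pi$. Hence, on each level,
$$\Pr\big[\hat V_i(\pi')-\hat V_i(\sigma^0)>r\big]\le\delta/32+2\delta/64=\delta/16 .$$
The levels are independent, so $q(\sigma^0,\pi')\le r$ except with probability $e^{-\delta N/16}$.

Call $\pi\in\Pi_s$ *bad* if $\mathrm{Reg}^\theta(\pi)>R^*+R_\Pi+6\eta$ on a set of measure greater than $\delta$. On that set, (1) gives $V^\theta(\pi^*)-V^\theta(\pi)>r+3\eta$. For a bad $\pi$, therefore,
$$\Pr\big[\hat V_i(\sigma^*)-\hat V_i(\pi)>r\big]\ge\delta-\delta/16\ge\delta/2 .$$
So $q(\pi,\sigma^*)>r$ except with probability $e^{-\delta N/16}$.

Since $|\Pi_s|\le e^{sd}$, all these statements hold together except with probability $2e^{sd-\delta N/16}\le\beta$. When they hold, $\sigma^0$ has objective value at most $r$, while every bad policy has a larger one. The output is then not bad. ∎

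*Proof of Theorem 1(b).* Take $m=\lceil3W\eta^{-2}(d+\ln(128/\delta))\rceil$ and let $\hat b_i=\max_{\pi\in\Pi}\hat V_i(\pi)$. By completeness, the first inequality in (3) and a union bound over $\Pi$, we have $|\hat b_i-V_*^{\theta_i}|\le\eta$ except with probability $\delta/64$.

Define $q(\pi)$ as in step 3, with $\hat b_i$ in place of $\hat V_i(\pi')$, and return its minimizer. Put $r=R^*+3\eta$. The event $\hat b_i-\hat V_i(\pi)>r$ has probability at most $\delta/16$ for $\pi=\sigma^*$. It has probability at least $\delta/2$ for every $\pi$ with $\mu\{\mathrm{Reg}^\theta(\pi)>R^*+5\eta\}>\delta$. The same counting argument finishes the proof. ∎

With an oracle, one can set $\hat b_i=V_*^{\theta_i}$. This proof then needs neither completeness nor the larger $m$.

### A.2 The lower bounds of Theorem 1

Both bounds reduce to one search problem.

**Lemma 1.** *Let $f$ be uniform on $[M]^J$, let $\gamma\in(0,1]$, and let $\kappa\ge16/M$. A randomized algorithm makes at most $Q\le JM/(32\gamma)$ adaptive tests. Given $f$ and the past, test $(j,i)$ succeeds with probability $\gamma\mathbf 1[f_j=i]$. The algorithm outputs numbers $x_j(i)\ge0$ with $\sum_ix_j(i)\le1$. Then, with probability at least $1/2$, we have $x_j(f_j)\le\kappa$ for at least $J/2$ indices $j$.*

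*Proof.* Call $j$ *fresh* as long as it has had no success and at most $M/(2\gamma)$ tests. The posterior of $f$ is a product over $j$. For a fresh $j$, the posterior weight of $i$ is proportional to $(1-\gamma)^{n_{ji}}$, where $n_{ji}$ counts the tests of $(j,i)$. These numbers are at most $1$ and sum to at least $M-\gamma\sum_in_{ji}\ge M/2$. So each value of $f_j$ has posterior probability at most $2/M$.

A test of a fresh index thus succeeds with probability at most $2\gamma/M$. In expectation, at most $2\gamma Q/M$ indices stop being fresh through a success. At most $2\gamma Q/M$ stop being fresh through their number of tests. The expected total is at most $J/8$.

At most $1/\kappa$ values of $i$ have $x_j(i)>\kappa$. For an index that is fresh at the end, the event $x_j(f_j)>\kappa$ therefore has posterior probability at most $2/(\kappa M)\le1/8$. The expected number of indices with $x_j(f_j)>\kappa$ is at most $J/4$, and Markov's inequality gives the claim. ∎

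*Proof of Theorem 1(d).* Let $M=W$, $J=\lfloor d/\ln W\rfloor$ and $\gamma=3\delta$. A level has one step and $M$ actions. It shows a context $j$, which the generator draws uniformly from $[J]$. Independently, the level is *live* with probability $\gamma$. In a live level, action $f_j$ returns $1$. All other returns are $0$.

Let $\Pi$ consist of all maps from contexts to actions. This class is complete, has coverage $W$ and log-size at most $d$, and gives $R^*=0$.

The first use of action $i$ on a level with context $j$ is a test $(j,i)$, and repeating it reveals nothing. Suppose a method uses at most $JW/(96\delta)$ episodes. Apply Lemma 1 with $\kappa=1/2$. With probability at least $1/2$, the output has regret at least $1/2>\varepsilon$ on a set of measure at least $\gamma/2>\delta$. This holds for random $f$, and hence for some fixed $f$. ∎

*Proof of Theorem 1(c).* Set
$$\kappa=\frac{2-\alpha}4,\qquad M=\Big\lceil\frac{16}\kappa\Big\rceil,\qquad J=\Big\lfloor\frac{d-1}{\ln M}\Big\rfloor,\qquad B=\Big\lfloor\frac{W-M}2\Big\rfloor,\qquad\gamma=\frac{9M\delta}B,$$
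and let $\ell=d$ and $L=\lfloor\ell/2\rfloor$. For $C$ large enough, the hypotheses imply
$$J\ge1,\quad B\ge W/4,\quad B\gamma\le\tfrac12,\quad\varepsilon<\kappa/4,\quad2^\ell\ge2/\kappa^2,\quad LJMB\,2^{-\ell/2}<1 .$$
The last inequality uses $B\le2^{d/4}$.

**Step 1: the levels.** A level has a context $j\in[J]$, a type $i\in[M]$ and $B$ *gates*. Each gate is either blank or holds a key $v\in\mathbb F_2^\ell$. An episode has one step. The agent sees $j$ and a fresh uniform $z\in\mathbb F_2^\ell$, and takes one of $M+2B$ actions.

- It may pull an arm $a\in[M]$, which returns $\frac12+\frac14\mathbf 1[a=i]$.
- It may choose a gate and guess a binary label. A correct guess returns $1$ and a wrong one returns $0$. The label is $\langle v,z\rangle$ at a gate with key $v$, and a fresh fair coin at a blank gate.

For $f\in[M]^J$, the generator $\mu_f$ draws $j$ and $i$ uniformly. It gives each gate an independent *flag*, equal to $1$ with probability $\gamma$. A gate holds a key exactly when its flag is $1$ and $i=f_j$. Keys are uniform and independent.

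The class $\Pi$ contains the $M^J$ maps from contexts to arms. It also contains the $B2^\ell$ policies that use a fixed gate and guess $\langle v,z\rangle$ for a fixed $v$. Then $|\Pi|\le e^{d-1}+2^{5d/4}/2\le e^d$, and uniform exploration gives coverage $M+2B\le W$.

The optimal value is $1$ if the level has a key and $3/4$ otherwise, so $\Pi$ is complete. The policy that pulls arm $f_j$ earns $3/4$ on every level with a key and at least $1/2$ on all others. Hence $R^*\le1/4$.

**Step 2: a robust policy must know $f$.** Take any policy, and let $x_j(a)$ be its probability of pulling arm $a$ in context $j$, averaged over $z$. Suppose that $x_j(f_j)\le\kappa$ for at least half of the contexts. We show that the policy is not $(\alpha,\varepsilon,\delta)$-robust.

Let $h_{jc}(z)\in[-1,1]$ be its probability of guessing $0$ at gate $c$, minus its probability of guessing $1$ there. Consider a level with context $j$, type $f_j$ and exactly one key $v$, held by gate $c$. The regret on this level is
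$$\frac12-\frac{x_j(f_j)}4-\frac{\hat h_{jc}(v)}2,\qquad\text{where }\hat h_{jc}(v)=\mathbb E_z\big[h_{jc}(z)(-1)^{\langle v,z\rangle}\big].$$
By Parseval's identity, $\sum_v\hat h_{jc}(v)^2\le1$. So at most $1/\kappa^2\le2^\ell/2$ keys have $\hat h_{jc}(v)>\kappa$. For the other keys, and for contexts with $x_j(f_j)\le\kappa$, the regret is at least
$$\frac{2-3\kappa}4=\frac{\alpha+\kappa}4>\alpha R^*+\varepsilon .$$
A level of type $f_j$ has exactly one key with probability $B\gamma(1-\gamma)^{B-1}\ge B\gamma/2$. The levels just described therefore have measure at least
$$\frac12\cdot\frac1M\cdot\frac{B\gamma}2\cdot\frac12=\frac{9\delta}8>\delta .$$

**Step 3: gates reveal little until they are used often.** Let $f$ be uniform, and consider a method with a budget of $n$ episodes. We strengthen the method in two ways. It may choose the context and type of each new level. Also, when it is about to use a gate of a level for the $(L+1)$-th time, that gate is *opened*: the method learns whether it holds a key, and which one. There are at most $n/L$ openings. The outcome of a guess is equivalent to its label, so we regard labels as observed.

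Define an *ideal* experiment in which all labels at unopened gates are fair coins. A gate's flag is consulted only at its opening. If the gate turns out to hold a key, that key is drawn uniformly among those consistent with the gate's earlier labels, or arbitrarily if there is none.

Let $E$ be the following event. At some unopened gate with flag $1$, a guess is made on a vector $z$ in the span of the vectors previously used at that gate.

Under a uniform key, the labels of linearly independent vectors are independent fair coins. Given those labels, the key is uniform among the consistent ones. So, given $f$ and the flags, each transcript outside $E$ has the same probability in the real and ideal experiments. Their total variation distance is therefore at most the ideal probability of $E$.

In any episode, the current level has at most $B$ unopened gates, each with a span of size at most $2^L$. The fresh $z$ lies in one of these spans with probability at most $B2^{-\ell/2}$. In the ideal experiment, the flag of an unopened gate is independent of everything observed so far. Hence
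$$\Pr\nolimits_{\rm ideal}[E]\le n\gamma B2^{-\ell/2}.\tag{4}$$

**Step 4: conclusion.** The ideal experiment depends on $f$ only through the openings. Opening a gate in a level with context $j$ and type $i$ is exactly a test $(j,i)$ of Lemma 1.

Suppose $n\le LJM/(32\gamma)$. By Lemma 1 and Step 2, the output in the ideal experiment is robust with probability at most $1/2$. The right side of (4) is below $1/32$. So in the real experiment the output is robust with probability less than $2/3$, and the same holds for some fixed $f$. Any successful method therefore has
$$n>\frac{LJM}{32\gamma}=\frac{LJB}{288\,\delta}=\Omega\!\Big(\frac{Wd^2}{\delta\ln M}\Big).$$

A method that plays each level at most $d/2$ times opens no gate, so Lemma 1 applies with $Q=0$. To succeed, it needs the right side of (4) to be at least $1/6$. Since $B\gamma\le1/2$, this forces $n\ge2^{d/2}/3$.

Finally, drop the promise of completeness and remove the guessing policies from $\Pi$. The bound $R^*\le1/4$ still holds, and the size and coverage of $\Pi$ no longer depend on $\ell$. Steps 2–4 apply for every sufficiently large $\ell$, and the bound $LJB/(288\delta)$ tends to infinity with $\ell$. ∎

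### A.3 The replay duel

The proof of Theorem 2 uses the fact that the unknown optimal value cancels from a difference of regrets.

*Proof of Theorem 2.* For $x,y\ge0$ and odd $k$,
$$y^k\le2^{k-1}\big(x^k+(y-x)^k\big).$$
For $y\ge x$, this is convexity of the $k$-th power on $[0,\infty)$. For $y<x$, it follows from $x^k\ge y^k+(x-y)^k$.

Apply the inequality with $x=\mathrm{Reg}^\theta(\sigma)$ and $y=\mathrm{Reg}^\theta(\pi)$, so that $y-x=V^\theta(\sigma)-V^\theta(\pi)$. Average over $\theta\sim\mu$ and $\pi\sim\rho$. Since $\mathrm{Reg}^\theta(\bar\rho)=\mathbb E_{\pi\sim\rho}\mathrm{Reg}^\theta(\pi)$, Jensen's inequality gives (2).

Now let $\rho$ be an equilibrium population, and put $D^\theta(\pi)=V^\theta(\pi^*)-V^\theta(\pi)$. Almost surely $D^\theta(\pi)\ge-R^*$, so its positive part satisfies $(D^\theta(\pi)_+)^k\le D^\theta(\pi)^k+(R^*)^k$. By Jensen's inequality,
$$\mathbb E_\theta\big[(D^\theta(\bar\rho)_+)^k\big]\le U_k(\pi^*,\rho)+(R^*)^k\le(R^*)^k .$$
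By Markov's inequality, $D^\theta(\bar\rho)\le\delta^{-1/k}R^*$ outside a set of measure $\delta$. Identity (1) completes the proof. ∎

*Proof of Corollary 1.* With $K$ options and gains in an interval of length $1$, suitably tuned exponential weights has cumulative regret at most $\sqrt{(N/2)\ln K}$ over $N$ rounds, on every sequence [23, Theorem 2.2].

Here the gains lie in $[-W^k,W^k]$. Since $k$ is odd, antisymmetry gives $\mathbb E_{\sigma\sim\rho_t}g_t(\sigma)=0$. Thus, for each $\sigma\in\mathcal P$,
$$\frac1N\sum_tg_t(\sigma)\le W^k\sqrt{2\ln|\mathcal P|/N}.$$
The $k$ episodes are independent given the level, so the conditional mean of $g_t(\sigma)$ given the past is $U_k(\sigma,\rho_t)$. Apply (2) to $\rho=\frac1N\sum_t\rho_t$ and take expectations. ∎

### A.4 What $k$ episodes reveal

A *Bernoulli level* has one step and no observation, and each of its arms gives a Bernoulli return.

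**Lemma 2.** *(i) Fix a finite $\Pi$, a polynomial $P$ of degree at most $k$, and $r_0\in(0,1]$. With probability at least $2/3$, a $k$-episode method can estimate*
$$\mathbb E_\theta\,P\big((V^\theta(\pi')-V^\theta(\pi))/r\big)$$
*to any prescribed accuracy, uniformly over $\pi,\pi'\in\Delta(\Pi)$ and $r\in[r_0,1]$. The estimate is continuous in $(\pi,\pi',r)$.*

*(ii) Suppose that two generators of Bernoulli levels give the arm means the same mixed moments up to total degree $k$. Then the output of any $k$-episode method has the same law under both.*

*Proof.* (i) The quantity is a linear combination of the finitely many moments $\mathbb E_\theta\prod_{j\le l}V^\theta(\pi_j)$, with $l\le k$ and $\pi_j\in\Pi$. The coefficients are known, bounded and continuous. Running $\pi_1,\dots,\pi_l$ once each on a fresh level and multiplying the returns gives an unbiased estimate in $[0,1]$ of such a moment. Averaging over enough levels proves the claim.

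(ii) The probability of a transcript is a factor determined by the method, times one factor for each level. The factor for a level is the expectation of a product of at most $k$ terms, each an arm mean or one minus an arm mean. It is determined by the stated moments. ∎

*Proof of Theorem 3.* Suppose that $p\le k$ is an odd integer. Use Lemma 2(i) to estimate $U_p$ within $\zeta$, and antisymmetrize the estimate. Return the mean of an equilibrium population $\rho$ of the estimated game. Then $U_p(\sigma,\rho)\le\zeta$ for all $\sigma$. For small enough $\zeta$, inequality (2) gives statement 1 with $C=2$.

Now suppose that $p$ is not an odd integer at most $k$. Let $h=\lceil k/2\rceil$ and take $b$ large. For $0\le i\le h$, set
$$y_i=b^i,\qquad a_i=\frac1{y_i\prod_{j\ne i}(y_i^2-y_j^2)} .$$
A divided difference of order $h$ vanishes on polynomials of lower degree. Applied at the nodes $y_i^2$, this gives $\sum_ia_iy_i^{2l+1}=0$ for $0\le l<h$.

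As $b\to\infty$, we have $|a_i|=(1+o(1))\,y_i^{-2i-1}\prod_{j>i}y_j^{-2}$. So the numbers $e_i=|a_i|y_i^p$ satisfy
$$e_{i+1}/e_i=(1+o(1))\,b^{\,p-2i-1}\qquad(0\le i<h).$$
These exponents are nonzero and decrease with $i$. Hence there is an index $i_*$ with $e_i=o(e_{i_*})$ for all $i\ne i_*$.

Let $D$ take the value $\operatorname{sgn}(a_ia_{i_*})\,y_i$ with probability proportional to $|a_i|$. Its odd moments up to degree $k$ vanish, so $D$ and $-D$ have the same moments up to degree $k$. Its positive and negative parts satisfy $\|D_+\|_p/\|D_-\|_p\to\infty$.

Consider Bernoulli levels with two arms of means $\frac12+\lambda D$ and $\frac12-\lambda D$, where $\lambda=b^{-h}/2$. Let $\Pi$ consist of the two arms, and let a second generator swap them. Under each generator, one arm has $L^p$ regret $2\lambda\|D_-\|_p$ and the other has $2\lambda\|D_+\|_p$.

By Lemma 2(ii), the output has the same law under both generators. Under one of them, with probability at least $1/2$, it puts weight at least $1/2$ on the worse arm. Its $L^p$ regret is then at least $\lambda\|D_+\|_p$. For any $C$, taking $b$ large and then $\varepsilon$ small contradicts statement 1. ∎

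### A.5 The number of replays

Let $T_k$ be the Chebyshev polynomial of degree $k$, so that $T_k(\cos u)=\cos ku$ and $T_k(\cosh u)=\cosh ku$. For odd $k$, it is at most $1$ on $(-\infty,1]$, at least $-1$ on $[-1,\infty)$, and increasing on $[1,\infty)$.

*Proof of the upper bound in Theorem 4.* Let $t=\cosh(\frac1k\ln\frac4\delta)$, so that $T_k(t)\ge2/\delta$. Let $r_0=\min\{1,\varepsilon/t\}$, and define
$$F(\pi,\pi',r)=\mathbb E_\theta\,T_k\big((V^\theta(\pi')-V^\theta(\pi))/r\big).$$
Use Lemma 2(i) to compute $\hat F$, and work on the event that $|\hat F-F|\le\delta/2$ uniformly.

Call a pair $(\pi,u)$ with $u\in[r_0,1]$ *feasible* if $\hat F(\pi,\pi',r)\le1+\delta/2$ for all $\pi'$ and all $r\in[u,1]$. The feasible pairs form a compact set. Return the policy $\hat\pi$ of a feasible pair with the smallest $u$.

Put $R=\max\{R^*,r_0\}$. Almost surely, $V^\theta(\pi')-V^\theta(\pi^*)\le R$ for all $\pi'$. Thus $F(\pi^*,\pi',r)\le1$ for $r\ge R$, and $(\pi^*,R)$ is feasible. The chosen $u$ is therefore at most $R$, which gives $F(\hat\pi,\pi^*,R)\le1+\delta$.

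The variable $D=(V^\theta(\pi^*)-V^\theta(\hat\pi))/R$ is at least $-1$, so $1+T_k(D)\ge0$. By Markov's inequality,
$$\mu\{D>t\}\le\frac{2+\delta}{1+T_k(t)}\le\delta .$$
Outside this set, (1) gives $\mathrm{Reg}^\theta(\hat\pi)\le R^*+tR\le(1+t)R^*+\varepsilon$. ∎

For the lower bound we need distributions that differ at a distant point but share their first $k$ moments.

**Lemma 3.** *For $t>1$, there are finitely supported distributions $\nu_+$ on $[-1,1]\cup\{t\}$ and $\nu_-$ on $[-1,1]$ that have equal moments up to degree $k$, with $\nu_+(\{t\})=2/(1+T_k(t))$.*

*Proof.* Lagrange interpolation at the points $x_j=\cos(j\pi/k)$, $0\le j\le k$, gives coefficients $c_j$ with $P(t)=\sum_jc_jP(x_j)$ for every $P$ of degree at most $k$. Since $t$ exceeds all nodes, $c_j$ has sign $(-1)^j$. Taking $P=1$ and $P=T_k$ gives $\sum_jc_j=1$ and $\sum_j|c_j|=T_k(t)$. In the identity
$$P(t)+\sum_{j\text{ odd}}|c_j|P(x_j)=\sum_{j\text{ even}}c_jP(x_j),$$
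each side therefore integrates $P$ against a positive measure of mass $(1+T_k(t))/2$. Normalizing these measures gives $\nu_+$ and $\nu_-$. ∎

*Proof of the lower bound in Theorem 4.* Let $t=\cosh(\frac1k\ln\frac1{2M\delta})>1$. Then $1+T_k(t)<1/(M\delta)$. Take $\nu_\pm$ from Lemma 3.

Apply the lemma again at $t+2$, shift both distributions by $-1$, and mix both with the same amount of a point mass at $0$. This gives $\omega_+$ on $[-2,0]\cup\{t+1\}$ and $\omega_-$ on $[-2,0]$, with equal moments up to degree $k$. The mass $\gamma=\omega_+(\{t+1\})$ is positive and can be made as small as we wish. Choose $K$ with $(1-\gamma)^K\le1/4$.

**The generators.** We use Bernoulli levels with $M$ main arms and $K$ extra arms, and $\Pi$ consists of all arms. The mean of an arm is $\frac12$ plus $\lambda$ times its *offset*, where $\lambda=1/(2t+2)$. For $u\in[M]$, the generator $\mu_u$ draws a level as follows.

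1. Draw a uniform type $i\in[M]$.
2. Draw $D\sim\nu_+$ if $i=u$, and $D\sim\nu_-$ otherwise. Main arm $i$ has offset $D$, and the other main arms have offset $0$.
3. Draw the offsets of the extra arms independently, from $\omega_+$ if $D=t$ and from $\omega_-$ otherwise.

Given $i$ and $D$, the mixed moments of the extra arms up to degree $k$ are constants that depend on neither. Given $i$, the moments of $D$ up to degree $k$ do not depend on $u$. So all the generators $\mu_u$ have the same mixed moments up to total degree $k$.

Under $\mu_u$, main arm $u$ has regret at most $\lambda$, as we check in three cases.

- If $i\ne u$, its offset is $0$ and no offset exceeds $1$.
- If $i=u$ and $D\ne t$, its offset is $D\ge-1$ and no offset exceeds $\max\{D,0\}$.
- If $D=t$, then $i=u$, its offset is $t$, and no offset exceeds $t+1$.

Hence $R^*\le\lambda$.

**The output.** The output of a method is a distribution $x$ on the arms. By Lemma 2(ii), its law does not depend on $u$. Choose $u$ with $\mathbb E\,x(u)\le1/M$. With probability at least $1/2$ we have $x(u)\le2/M$. Fix such an $x$.

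Under $\mu_u$, the levels with $D=t$ have measure $2/(M(1+T_k(t)))>2\delta$. On such a level, let $S$ be the set of extra arms with offset $t+1$. Then $\Pr[S=\emptyset]\le1/4$. Also $\mathbb E\,x(S)\le\gamma$, so $\Pr[x(S)>4\gamma]\le1/4$.

Thus, on a set of levels of measure greater than $\delta$, the best offset is $t+1$ and the mean offset under $x$ is at most $2t/M+4\gamma(t+1)$. The regret there is at least
$$\lambda\Big(1+\big(1-\tfrac2M\big)t-4\gamma(t+1)\Big).$$
For any $\alpha<1+(1-2/M)t$, this exceeds $\alpha R^*+\varepsilon$ once $\gamma$ and $\varepsilon$ are small. Every $k$-episode method then fails with probability at least $1/2$ on some $\mu_u$. ∎

*Proof of Corollary 2.* Fix $a>0$, and let $k$ be odd with $k=(1+o(1))\ln(1/\delta)/a$. In Theorem 4, let $\delta\to0$ and then $M\to\infty$. This gives $\alpha(k,\delta)\to1+\cosh a$.

The quantity $\alpha(k,\delta)$ is nonincreasing in $k$. Taking $a$ slightly above and slightly below $\operatorname{arccosh}(\alpha-1)$ proves the first claim.

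For the second claim, Theorem 4 and monotonicity give $\alpha(k,\delta)\ge2-2/M$ for all $k$ whenever $M\ge2$ and $\delta<1/(2M)$. It remains to choose $M$ with $2-2/M>\alpha$. ∎
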